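\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{exa}[thm]{Example}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\unit}{\mathbf{e}}
\newcommand{\SD}{\mathrm{SD}}
\newcommand{\LRU}{\mathrm{LRU}}
\newcommand{\FIFO}{\mathrm{FIFO}}
\newcommand{\ratio}{r_{P,\cQ}}

\title{On the Transferability of Timing-Leakage Bounds\\ between Cache Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The timing leakage of a program is usually analyzed for a few caches, although the program will run on many. Ca\~nones, K\"opf, and Reineke showed that the worst-case ratio between the leakages of two deterministic finite-control cache algorithms is either constant or linear in the trace length~$l$.

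We ask how much more a program can leak on one cache than on the worst of $k$ reference caches. For deterministic demand-paging algorithms, with leakage measured by the number of distinct total miss counts, we prove three results.

First, the ratio is bounded if and only if, on every trace, the cache stays within a fixed number of misses of some reference.

Second, under finite control the ratio is $l^{\theta+o(1)}$, and the exponents $\theta$ that occur are exactly the projection exponents of certain rational linear spaces. For $k=2$ there are exactly three shapes: $\Theta(1)$, $\Theta(\sqrt{l})$, and $\Theta(l)$. For $k=3$ there are infinitely many.

Third, again under finite control, every unbounded ratio is $\Omega(l^{1/k})$. A polynomial gap with an exponent independent of $k$ exists if and only if the arithmetic Kakeya conjecture is false.
\end{abstract}

\section{Introduction}

A program runs faster when more of its memory accesses hit the cache. If the accesses depend on a secret, then so does the running time, and an adversary with a clock can learn about the secret~\cite{Ber05}. Static analyses bound this leakage by counting the different execution times that the program can exhibit~\cite{DKMR15}. Each such bound is tied to one cache algorithm. Software, however, is deployed on hardware that its analysts did not foresee.

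Ca\~nones, K\"opf, and Reineke~\cite{CKR19} studied how the leakages of two deterministic cache algorithms are related. Their \emph{leak ratio} is the largest factor by which a program with traces of length $l$ can produce more observations on one algorithm than on the other. They proved that exchanging the algorithms changes this ratio by at most a factor of two, and that under finite control it is $\Theta(1)$ or $\Theta(l)$. A leakage bound for a single cache therefore carries over to another one either almost unchanged or not at all.

An analyst is not limited to a single cache. In this paper we ask what follows from bounds for several:
\begin{quote}
\emph{If a program leaks little on each of the caches $Q_1,\dots,Q_k$, how much can it leak on a further cache $P$?}
\end{quote}
The question does not reduce to pairwise comparisons. Several references can jointly constrain $P$ when none of them does so alone, and this already happens for set-associative caches built from LRU and FIFO.

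We define the leak ratio of $P$ relative to the family $\cQ=(Q_1,\dots,Q_k)$ by dividing the number of observations on $P$ by the largest number on any $Q_i$. Our contribution is a characterization of its growth in the model of~\cite{CKR19}, where algorithms are deterministic and the adversary sees the total number of misses.
\begin{itemize}
\item The ratio is bounded only for the obvious reason, namely that on each trace $P$ is within a constant number of misses of some $Q_i$. This holds with no restriction on the control.
\item Under finite control, the ratio is $l^{\theta+o(1)}$ with $\theta\in\{0\}\cup[\frac1k,1-\frac1k]\cup\{1\}$. For $k=1$ this is the known dichotomy, and for $k=2$ the only new shape is $\Theta(\sqrt l)$. For every $k$ we identify the possible exponents with the solutions of an extremal problem on projections of finite sets. For $k=3$ there are infinitely many.
\item The infimum of the positive exponents of finite-control algorithms is $1-1/\SD_k$, where $\SD_k$ is the infimum of the Katz--Tao sum-difference exponents with at most $k$ slopes. Hence a polynomial gap above $\Theta(1)$ persists uniformly in $k$ exactly if the arithmetic Kakeya conjecture fails. We do not decide that conjecture.
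\end{itemize}
We also determine the ratio for fully-associative LRU and FIFO caches, and we exhibit intermediate shapes for set-associative ones.

The proofs proceed in three steps.
\begin{enumerate}
\item We turn any collection of traces on which $P$ drifts away from all references into a program that separates their leakages.
\item We show that the vectors of miss counts of finite-control algorithms fill out finitely many linear spaces. Every finite subset of such a space can be compressed into a program with short traces, so the leak ratio depends only on the spaces, up to a factor $l^{o(1)}$.
\item We show that every rational space containing $(1,\dots,1)$ arises from caches with two lines. The difficulty is that the caches must maintain linear relations among their miss counts on \emph{all} traces, although none of them sees the hits and misses of the others.
\end{enumerate}

\paragraph{Organization of the paper}
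Section~\ref{sec:prelim} recalls the cache model. Section~\ref{sec:ratio} defines the leak ratio relative to a family and the exponents that govern it. Section~\ref{sec:results} states and interprets the results, which are proved in Sections~\ref{sec:drift}--\ref{sec:standard}. Section~\ref{sec:related} discusses related work, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We use the model of~\cite{CKR19} over an infinite set $B$ of memory blocks.

\begin{defi}
A \emph{cache algorithm} $A$ consists of a set $S_A$ of control states, an initial state, a capacity $n_A\ge1$, and two functions
\[
\mathit{tr}_A\colon S_A\times\{0,\dots,n_A-1\}\to S_A,\qquad
\mathit{evict}_A\colon S_A\times B\to S_A\times\{0,\dots,n_A-1\}.
\]
It has \emph{finite control} if $S_A$ is finite. It is \emph{address-oblivious} if $\mathit{evict}_A$ ignores its second argument.
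\end{defi}

A \emph{configuration} comprises a control state $s$ and the contents of the $n_A$ lines, which are initially empty. An access to a block $b$ is a \emph{hit} if some line $j$ holds $b$, and then the state becomes $\mathit{tr}_A(s,j)$. Otherwise it is a \emph{miss}, and $\mathit{evict}_A(s,b)$ gives the new state and the line into which $b$ is loaded.

A \emph{trace} is a nonempty word over $B$, and $A(t)$ is the number of misses of $A$ on the trace $t$. A \emph{program} is a nonempty set $T\subseteq B^l$ of traces of equal length. The adversary's possible observations form the set $A(T)\subseteq\{1,\dots,l\}$. The logarithm of $|A(T)|$ is the maximal min-entropy leakage of the program~\cite{Smi09}. We call $T$ \emph{constant-time} on $A$ if $|A(T)|=1$.

Two operations affect all algorithms alike. Appending a \emph{fresh} block, one that has not been accessed before, adds one miss. \emph{Padding} a trace by repeating its last block adds none.

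\section{Leak Ratio Relative to a Family}\label{sec:ratio}

In this section we extend the leak ratio to several references. We then introduce the combinatorial quantities in which our results are expressed.

\subsection{Comparing Leaks}

\begin{defi}
A \emph{system} $(P,\cQ)$ consists of an algorithm $P$ and a family $\cQ=(Q_1,\dots,Q_k)$ of $k\ge1$ algorithms, called \emph{references}. Its \emph{leak ratio} is
\[
\ratio(l)=\max_{\emptyset\neq T\subseteq B^l}\ \frac{|P(T)|}{\max_{1\le i\le k}|Q_i(T)|}.
\]
The system has finite control if all of its algorithms do.
\end{defi}

For $k=1$ this is the leak ratio of~\cite{CKR19}. We always have $1\le\ratio(l)\le l$. Constants in asymptotic notation may depend on the system.

The \emph{miss vector} of a trace is $\mu(t)=(P(t),Q_1(t),\dots,Q_k(t))$, with coordinates numbered from $0$ to $k$. We write $M$ for the set of all miss vectors, $\one$ for the all-ones vector, and $\unit_0,\dots,\unit_k$ for the unit vectors. Fresh blocks show that $M+\one\subseteq M$.

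\subsection{Projection Exponents}

For $E\subseteq\QQ^{k+1}$, let $E_i$ be the set of $i$-th coordinates of its elements. Thus $\mu(T)_0=P(T)$, and $\mu(T)_i=Q_i(T)$ for $i\geq 1$.

\begin{defi}
A \emph{space} is a linear subspace $V\subseteq\QQ^{k+1}$ that contains $\one$. For finite $E$ with $|E_0|\ge2$, let
\[
\theta(E)=1-\frac{\log\max_{i\ge1}|E_i|}{\log|E_0|}.
\]
The \emph{projection exponent} $\theta(V)$ is the supremum of $\theta(E)$ over all such $E\subseteq V$.
\end{defi}

The set $\{\mathbf 0,\one\}$ shows that $\theta(V)\geq 0$, and clearly $\theta(V)\le1$. Every nonempty finite subset $E$ of a translate of $V$ satisfies
\begin{equation}\label{eq:theta}
|E_0|^{1-\theta(V)}\le\max_{i\ge1}|E_i|.
\end{equation}

\subsection{Sum-Difference Exponents}

A \emph{slope} is an element of $\QQ\cup\{\infty\}$. Let $\pi_r(x,y)=x+ry$ for $r\in\QQ$, and let $\pi_\infty(x,y)=y$. For a nonempty finite set $R$ of slopes and a slope $s\notin R$, the \emph{sum-difference exponent} $\SD(R;s)$ is the least $\alpha$ such that
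\[
|\pi_s(G)|\le\max_{r\in R}|\pi_r(G)|^{\alpha}\qquad\text{for all nonempty finite }G\subseteq\QQ^2 .
\]
If $|R|=1$ there is no such $\alpha$, and we set $\SD(R;s)=\infty$. If $|R|=2$ the value is $2$. A linear change of coordinates shows that $\SD(R;s)$ is unchanged when one rational M\"obius transformation is applied to both $R$ and $s$. See~\cite{Tao25} for these facts. We put
\[
\SD_k=\inf\{\SD(R;s): |R|\le k\},\qquad \SD_\infty=\inf_k\SD_k .
\]
The \emph{arithmetic Kakeya conjecture} of Katz and Tao states that $\SD_\infty=1$~\cite{KT02,GR19}. It is open, and it implies that Kakeya sets in $\mathbb{R}^n$ have upper Minkowski dimension $n$ for every $n$.

Sum-difference exponents are the projection exponents of planes. Let $w=(0,w_1,\dots,w_k)$ with all $w_i$ nonzero rationals, and let $V_w$ be the span of $\one$ and $w$. The coordinates of $x\one+yw$ are $\pi_0(x,y),\pi_{w_1}(x,y),\dots,\pi_{w_k}(x,y)$, so
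\begin{equation}\label{eq:plane}
\theta(V_w)=1-\frac{1}{\SD(\{w_1,\dots,w_k\};0)}.
\end{equation}
Every pair $(R;s)$ with $|R|\le k$ can be brought into this form: send $s$ to $0$, send a slope outside $R\cup\{s\}$ to $\infty$, and list the images of $R$, with repetitions if necessary.

\section{Characterizing the Leak Ratio}\label{sec:results}

We now state our results and explain what they mean for the transfer of leakage bounds. The proofs follow in Sections~\ref{sec:drift}--\ref{sec:standard}.

\subsection{Non-Dominance}

One might hope that a varied enough family of references exposes every leak of $P$ up to a constant factor, even though $P$ performs differently from all of them. This never happens.

\begin{thm}\label{thm:bounded}
For every system $(P,\cQ)$, with finite or infinite control, $\ratio$ is bounded if and only if there is a constant $c$ such that
\[
\min_{1\le i\le k}|P(t)-Q_i(t)|\le c\qquad\text{for all traces }t.
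\]
\end{thm}

The reference that is close to $P$ may depend on the trace.

\begin{exa}
Let $Q_1$ and $Q_2$ be LRU and FIFO of capacity two. Let $P$ follow LRU if its second access is a hit, and FIFO otherwise. Then $P(T)\subseteq Q_1(T)\cup Q_2(T)$, so $\ratio(l)\le2$. Relative to either reference alone, the leak ratio of $P$ is unbounded.
\end{exa}

\subsection{Shapes of $\ratio$}

Under finite control, the leak ratio always has a growth exponent. This exponent cannot be close to $0$ or $1$ without being equal to it.

\begin{thm}\label{thm:shapes}
Every finite-control system with $k$ references has a \emph{leak exponent} $\theta\in[0,1]$ such that $\ratio(l)\in O(l^{\theta})$, and $\ratio(l)\in\Omega(l^{\theta-\varepsilon})$ for all $\varepsilon>0$. Exactly one of the following holds:
\begin{itemize}
\item $\theta=0$ and $\ratio(l)\in\Theta(1)$;
\item $\frac1k\le\theta\le1-\frac1k$ and $\ratio(l)\in\Omega(l^{1/k})$;
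\item $\theta=1$ and $\ratio(l)\in\Theta(l)$.
\end{itemize}
\end{thm}

The middle case is empty for $k=1$. For $k=2$ it says that $\ratio(l)\in\Theta(\sqrt l)$. The next theorem describes the set $\Lambda_k$ of all leak exponents of finite-control systems with $k$ references.

\begin{thm}\label{thm:spectrum}
For every $k\geq 1$,
\[
\Lambda_k=\{\theta(V): V\subseteq\QQ^{k+1}\text{ is a space}\}.
\]
Each of these values is attained by address-oblivious finite-control algorithms of capacity two. In particular, $\Lambda_2=\{0,\frac12,1\}$, whereas
\[
\Lambda_3=\Bigl\{0,\frac12,\frac23,1\Bigr\}\cup\Bigl\{1-\frac1{\SD(\{0,1,\infty\};s)} : s\in\QQ\setminus\{0,1\}\Bigr\}
\]
is infinite.
\end{thm}

\begin{exa}
Our construction for $V_{(0,1,2)}$ yields algorithms with $P(t)=2Q_1(t)-Q_2(t)+O(1)$ on all traces. A program with $n$ observations on each reference thus has $O(n^2)$ observations on~$P$. The order $n^2$ is reached, with traces of length $O(n^2)$, by letting $Q_1$ range over $n$ consecutive values and $Q_2$ independently over $n$ values spaced $2n$ apart. The leak ratio is $\Theta(\sqrt l)$.

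For $V_{(0,2,3,6)}$, put $X=3(x+2y)$ and $Y=x+6y$. Then $X+Y=4(x+3y)$ and $X-Y=2x$, so the leak exponent is $1-1/\SD(\{0,1,\infty\};-1)$. The bounds $\log12/\log4\le\SD(\{0,1,\infty\};-1)<1.8264$ from the preprints~\cite{Shi26,Far26} place it between $0.442$ and $0.453$.
\end{exa}

\subsection{The Gap above Constant Ratios}

By Theorem~\ref{thm:bounded}, a bound cannot be transferred to a cache that drifts away from all references without an unbounded loss. The next theorem expresses how small this loss can be.

\begin{thm}\label{thm:gap}
For every $k\ge1$,
\[
\inf\bigl(\Lambda_k\setminus\{0\}\bigr)=1-\frac1{\SD_k}.
\]
Consequently, the following statements are equivalent.
\begin{enumerate}
\item There is a $c>0$ such that the leak ratio of every finite-control system, with any number of references, is in $O(1)$ or in $\Omega(l^c)$.
\item The arithmetic Kakeya conjecture is false.
\end{enumerate}
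\end{thm}

Katz and Tao~\cite{KT02} proved that $\SD_\infty\le1.67513\ldots$, so there are finite-control systems whose leak ratio is unbounded and in $O(l^{0.404})$.

\subsection{LRU and FIFO}

The algorithms behind Theorem~\ref{thm:spectrum} are designed for the purpose, but similar effects occur with textbook policies. Write $\LRU_n$ and $\FIFO_n$ for the fully-associative caches of capacity $n$. For set-associative caches, partition $B$ into finitely many infinite classes, each served by its own \emph{cache set} of two lines. The \emph{hybrid} $H_J$ uses FIFO in the cache sets with index in $J$, and LRU in the others. Hybrids that are compared with one another share the same partition.

\begin{thm}\label{thm:standard}\leavevmode
\begin{enumerate}
\item[(a)] If $P,Q_1,\dots,Q_k$ are distinct algorithms among $\LRU_n$ $(n\ge1)$ and $\FIFO_n$ $(n\ge2)$, then $\ratio(l)\in\Theta(l)$.
\item[(b)] With $m\ge2$ cache sets, the leak ratio of $H_{\{1,\dots,m\}}$ relative to $H_\emptyset,H_{\{1\}},\dots,H_{\{m\}}$ is in $\Theta(l^{m/(m+1)})$.
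\item[(c)] For every pair $(R;s)$ with $|R|\ge2$ there are hybrids $P$ and $Q_r$ $(r\in R)$ and a finite family $\cC$ of hybrids with the following property. The least $\alpha$ such that $|P(T)|\le\max_{r\in R}|Q_r(T)|^\alpha$ for all programs $T$ that are constant-time on every member of $\cC$ is $\SD(R;s)$.
\end{enumerate}
\end{thm}

Part (b) shows that the upper end $1-1/k$ in Theorem~\ref{thm:shapes} is attained by LRU and FIFO for every $k\ge3$. Part (c) turns the arithmetic Kakeya conjecture into a statement about these two policies alone, at the price of the constant-time side condition.

\subsection{Discussion}

\begin{enumerate}
\item The leak exponent is an exchange rate for bits. If $\theta<1$, a program that leaks at most $b$ bits on each reference leaks at most $b/(1-\theta)+O(1)$ bits on $P$, whatever the length of its traces. No smaller factor works. This follows from Lemma~\ref{lem:lower} and Proposition~\ref{prop:exponent}.
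\item For $k\geq 3$, the middle case of Theorem~\ref{thm:shapes} determines the ratio only up to a factor $l^{o(1)}$. The factor is constant whenever the relevant supremum $\theta(V)$ is attained by a finite set.
\item Theorems~\ref{thm:spectrum} and~\ref{thm:gap} are exact identities, but they do not evaluate the sum-difference exponents, whose values are in general unknown. They show that evaluating all leak exponents, even for $k=3$, includes that open problem.
\item We inherit the scope of~\cite{CKR19}. Programs are arbitrary sets of traces, algorithms are deterministic and do not prefetch, and the adversary learns the exact number of misses and nothing else.
\end{enumerate}

\section{Leak Ratio from Drifting Traces}\label{sec:drift}

In this section we prove Theorem~\ref{thm:bounded}. The idea is to prescribe a sparse random set of permitted observations for each reference. If there are enough traces to choose from, more than half of the observations of $P$ in an interval remain possible.

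\begin{lem}\label{lem:drift}
Let $t_1,\dots,t_n$ be traces of length at most $N$, and let $d_i(h)=Q_i(t_h)-P(t_h)$. If the numbers $d_i(1),\dots,d_i(n)$ are distinct for each $i\ge1$, then $\ratio(3N)>n^{1/k}/(6k)$.
\end{lem}

\begin{proof}
For $x\in\{N+1,\dots,2N\}$ and $h\le n$, append $x-P(t_h)$ fresh blocks to $t_h$ and pad the result to length $3N$. This gives a trace $t_{x,h}$ with
\[
P(t_{x,h})=x,\qquad Q_i(t_{x,h})=x+d_i(h).
\]
Let $p=n^{-1/k}$. Form sets $U_1,\dots,U_k\subseteq\{1,\dots,3N\}$ by putting each number into each set independently with probability $p$. Let $T$ consist of the traces $t_{x,h}$ with $x+d_i(h)\in U_i$ for all~$i$. Then $Q_i(T)\subseteq U_i$.

For fixed $x$, the $nk$ pairs $(i,x+d_i(h))$ are distinct. The $n$ events $t_{x,h}\in T$ are therefore independent, and each has probability $p^k=1/n$. So $x\in P(T)$ with probability $1-(1-1/n)^n>1/2$, and
\[
\mathbb{E}\,|P(T)|>\frac N2=\frac1{6kp}\;\mathbb{E}\sum_{i=1}^k|U_i| .
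\]
Some outcome thus satisfies $|P(T)|>\sum_i|U_i|/(6kp)$. For this outcome $T$ is nonempty and witnesses the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
If the constant $c$ exists, every element of $P(T)$ is within $c$ of an element of some $Q_i(T)$. Hence $\ratio(l)\le k(2c+1)$.

Otherwise we can choose traces $t_1,t_2,\dots$ one after another so that $\min_i|d_i(h)|$ exceeds $|d_j(h')|$ for all $j$ and all $h'<h$. Lemma~\ref{lem:drift} then applies for every $n$, so $\ratio$ is unbounded.
\end{proof}

\section{Leak Ratio from Linear Spaces}\label{sec:spaces}

In this section we reduce the leak ratio of a finite-control system to projection exponents, and we deduce Theorem~\ref{thm:shapes}.

A \emph{linear set} has the form $L=u+\NN a^1+\dots+\NN a^d$ with $u,a^1,\dots,a^d\in\NN^{k+1}$. The vectors $a^h$ are its \emph{periods}, and their rational span is its \emph{direction}. We use Parikh's theorem~\cite{Par66} in the following form: in a finite directed graph with edge labels in $\NN^{k+1}$, the label sums of the nonempty walks from a given vertex form a finite union of linear sets.

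The first lemma extends the finite quotient of~\cite[Section~7]{CKR19} from pairs to systems. It does not require the algorithms to be address-oblivious.

\begin{lem}\label{lem:semilinear}
For a finite-control system, $M$ is a finite union of linear sets that have $\one$ among their periods. Moreover, there is a constant $K$ such that every $v\in M$ is the miss vector of a trace of length at most $K\|v\|_1$.
\end{lem}

\begin{proof}
The \emph{type} of a block $b$ is the tuple of functions $\mathit{evict}_A(\cdot,b)$, where $A$ ranges over the system. These are functions between finite sets, so there are finitely many types. A type-preserving permutation of $B$, applied to both the cached and the accessed blocks, commutes with the updates of all algorithms and preserves hits and misses.

Call two tuples of configurations \emph{congruent} if such a permutation maps one to the other. Every type-preserving bijection between finite subsets of $B$ extends to a type-preserving permutation. The class of a tuple is hence determined by its control states, its empty lines, the pairs of lines (across all caches) that hold equal blocks, and the types of the cached blocks. So the number $K$ of classes is finite.

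Form a graph on the classes. It has an edge from $[g]$ to $[g']$ with label $z\in\{0,1\}^{k+1}$ if some access takes $g$ to $g'$ and misses in exactly the algorithms indicated by $z$. After renaming the accessed block, an edge can be followed from every member of its source class. Thus $M$ is the set of label sums of the nonempty walks from the initial class, and Parikh's theorem applies. Since $M+\one\subseteq M$, we may add the period $\one$ to each linear set.

For the second claim, take a shortest walk with sum $v$. Its first edge has label $\one$, and at most $\|v\|_1$ of its edges have a nonzero label. A run of $K$ edges with label zero would contain a cycle that could be removed. So the walk has at most $K\|v\|_1$ edges.
\end{proof}

A finite subset of the direction of $L$ can be dilated and translated into $L$. Its coordinates may be huge, however, and then so are the corresponding traces. The next lemma compresses the set until $P$ produces a constant fraction of all conceivable observations. It adapts the random rounding of Green and Ruzsa~\cite[Proposition~2.1]{GR19}.

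\begin{lem}\label{lem:compress}
Consider a finite-control system and a linear set $L\subseteq M$ whose direction is a space $V$. There is a constant $C$ with the following property. For all $l\ge C$ and all finite $E\subseteq V$ with $|E_0|\ge l$, some program $T\subseteq B^l$ satisfies
\[
|P(T)|\ge l/C\qquad\text{and}\qquad|Q_i(T)|\le C\,|E_i|\quad(1\le i\le k).
\]
\end{lem}

\begin{proof}
Write $L=u+\NN a^1+\dots+\NN a^d$, and put
\[
W=\max_{0\le i\le k}\sum_{h=1}^d a^h_i,\qquad C_1=K\bigl(\|u\|_1+(k+1)W\bigr),\qquad N=\lfloor l/C_1\rfloor .
\]
For $l\geq C_1$ we have $l/(2C_1)\le N\le l$. By Lemma~\ref{lem:semilinear} and padding, every vector $u+\sum_h n_ha^h$ with integers $0\le n_h<N$ is the miss vector of a trace of length $l$.

Discard elements of $E$ until exactly $N$ remain, with distinct $0$-th coordinates. Dilating $E$ does not change any $|E_i|$, so we may fix a representation $v=\sum_h z_h(v)a^h$ with integer coefficients for each $v\in E$. Let $\{\cdot\}$ denote the fractional part. For $\xi\in[0,1)$ define
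\[
f(v)=u+\sum_h\bigl\lfloor N\{\xi z_h(v)\}\bigr\rfloor a^h,\qquad
\sigma_i(v)=\sum_h\{\xi z_h(v)\}\,a^h_i .
\]
Then $f(E)=\mu(T)$ for a program $T\subseteq B^l$. For all $i\geq 0$,
\begin{equation}\label{eq:round}
0\le\sigma_i(v)<W,\qquad \sigma_i(v)\equiv\xi v_i \pmod 1,\qquad 0\le u_i+N\sigma_i(v)-f(v)_i<W .
\end{equation}
By the first two relations, $v_i$ leaves at most $W$ possibilities for $\sigma_i(v)$. By the third, each of them leaves at most $W$ possibilities for the integer $f(v)_i$. Hence $|Q_i(T)|\le W^2|E_i|$ for every~$\xi$.

Now choose $\xi$ uniformly at random, and let $v\ne v'$ be in $E$. If $f(v)_0=f(v')_0$, then~\eqref{eq:round} shows that $\xi(v_0-v_0')$ is within $W/N$ of an integer. As $v_0-v_0'$ is a nonzero integer, this has probability at most $2W/N$. So for some $\xi$ there are at most $(2W+1)N$ ordered pairs $(v,v')\in E^2$ with $f(v)_0=f(v')_0$, including those with $v=v'$. The Cauchy--Schwarz inequality gives $|P(T)|\ge N/(2W+1)$.
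\end{proof}

Combined with the tensor power trick, this lets one finite set serve for all lengths.

\begin{lem}\label{lem:lower}
In the setting of Lemma~\ref{lem:compress}, fix a finite $E\subseteq V$ with $|E_0|\ge2$. For all large $l$ there are programs $T\subseteq B^l$ with $|P(T)|\in\Omega(l)$ and $\max_i|Q_i(T)|\in O(l^{1-\theta(E)})$. In particular, $\ratio(l)\in\Omega(l^{\theta(E)})$.
\end{lem}

\begin{proof}
Let $n=|E_0|$, $q=\max_{i\ge1}|E_i|$, and $j=\lceil\log_n l\rceil$. For a positive integer $\lambda$, consider the sumset
\[
E'=E+\lambda E+\dots+\lambda^{j-1}E\subseteq V .
\]
Two different sequences of $j$ elements of $E_0$ give the same $0$-th coordinate only if $\lambda$ is a root of a nonzero polynomial. For large $\lambda$ we thus have $|E'_0|=n^j\ge l$. For $i\ge1$ we have $|E'_i|\le q^j\le q\,l^{1-\theta(E)}$. Apply Lemma~\ref{lem:compress} to $E'$.
\end{proof}

\begin{defi}
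Spaces $V_1,\dots,V_m$ \emph{describe} a system if $M$ is covered by finitely many translates of these spaces and, for each $j$, contains a linear set with direction $V_j$.
\end{defi}

By Lemma~\ref{lem:semilinear}, every finite-control system has such a description.

\begin{prop}\label{prop:exponent}
Let $V_1,\dots,V_m$ describe a finite-control system, and let $\theta=\max_j\theta(V_j)$. There is a constant $C$ such that
\begin{equation}\label{eq:transfer}
|P(T)|^{1-\theta}\le C\max_i|Q_i(T)|\qquad\text{for all programs }T.
\end{equation}
Moreover, $\ratio(l)\le Cl^\theta$, and $\ratio(l)\in\Omega(l^{\theta-\varepsilon})$ for all $\varepsilon>0$.
\end{prop}

\begin{proof}
Let $C$ translates cover $M$. One of them contains a set $E\subseteq\mu(T)$ with $|E_0|\ge|P(T)|/C$. By~\eqref{eq:theta},
\[
\max_i|Q_i(T)|\ge|E_0|^{1-\theta}\ge|P(T)|^{1-\theta}/C .
\]
This is~\eqref{eq:transfer}, and $|P(T)|\le l$ gives $\ratio(l)\le Cl^\theta$. The lower bound is Lemma~\ref{lem:lower}, applied to a subset $E$ of some $V_j$ with $\theta(E)>\theta-\varepsilon$.
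\end{proof}

It remains to see which values $\theta(V)$ can take.

\begin{lem}\label{lem:cases}
Let $V\subseteq\QQ^{k+1}$ be a space.
\begin{enumerate}
\item[(a)] If there is an $i\ge1$ with $v_0=v_i$ for all $v\in V$, then $\theta(V)=0$.
\item[(b)] Otherwise $V$ contains a plane $V_w$ as in~\eqref{eq:plane}, and a finite set $E$ with $\theta(E)\ge1/k$.
\item[(c)] If $\unit_0\in V$, then $V$ contains a finite set $E$ with $\theta(E)=1$. If not, $\theta(V)\le1-1/k$.
\item[(d)] If $V$ is the hyperplane $v_0=\sum_{i\ge1}c_iv_i$ and exactly $n$ of the $c_i$ are nonzero, then $\theta(V)=1-1/n$, and a finite set attains this value.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Here $E_0=E_i$ for every $E\subseteq V$.

(b) A rational vector space is not a finite union of proper subspaces. So some $w\in V$ has $w_i\ne w_0$ for all $i\ge1$, and after subtracting $w_0\one$ we may assume $w_0=0$. Then $V_w\subseteq V$. The vector $g^i=\one-w/w_i$ has $0$-th coordinate $1$ and $i$-th coordinate $0$. Hence
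\[
E=\Bigl\{\sum_{i=1}^k\epsilon_i2^{i}g^i:\epsilon\in\{0,1\}^k\Bigr\}
\]
has $|E_0|=2^k$, and $|E_i|\le2^{k-1}$ for $i\ge1$.

(c) If $\unit_0\in V$, take $E=\{\mathbf 0,\unit_0\}$. If not, an element of $V$ is determined by its last $k$ coordinates, so $|E_0|\le\prod_{i\ge1}|E_i|$ for all finite $E\subseteq V$.

(d) The upper bound follows from $|E_0|\le\prod_{c_i\ne0}|E_i|$. For the lower bound, let $E$ consist of the points of $V$ with $v_i\in\{0,2^i/c_i\}$ where $c_i\ne0$, and $v_i=0$ where $c_i=0$. Then $|E_0|=2^n$ and $\max_{i\ge1}|E_i|=2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shapes}]
Proposition~\ref{prop:exponent} provides the exponent, and $\theta=\theta(V)$ for one of the describing spaces $V$. If $\theta=0$, then $1\le\ratio(l)\le C$. If $\theta=1$, then by Lemma~\ref{lem:cases}(c) some finite $E\subseteq V$ has $\theta(E)=1$, and Lemma~\ref{lem:lower} gives $\ratio(l)\in\Omega(l)$. If $0<\theta<1$, then Lemma~\ref{lem:cases} gives $\theta\le1-1/k$ and a finite $E\subseteq V$ with $\theta(E)\ge1/k$. So $\theta\geq 1/k$, and $\ratio(l)\in\Omega(l^{1/k})$ by Lemma~\ref{lem:lower}.
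\end{proof}

\section{Cache Algorithms from Linear Spaces}\label{sec:realize}

We now prove a converse to the previous section, and we deduce Theorems~\ref{thm:spectrum} and~\ref{thm:gap}.

\begin{prop}\label{prop:realize}
For every space $V\subseteq\QQ^{k+1}$ there is a system of address-oblivious finite-control algorithms of capacity two that is described by $V$ alone.
\end{prop}

The algorithms take turns in incurring an extra miss, according to a common schedule. A trace may depart from the schedule, and the algorithm whose turn it is need not notice this. We arrange that all the others do notice. They then imitate the unaware algorithm forever, which freezes the differences between the miss counts.

\begin{proof}
\emph{The schedule.} Choose nonzero vectors $w^1,\dots,w^d\in V\cap\NN^{k+1}$, with $d\ge1$, that span $V$ together with $\one$. They are obtained from a basis by clearing denominators and adding multiples of $\one$. Let $\omega_h$ be a word over $\{0,\dots,k\}$ in which each letter $i$ occurs $w^h_i$ times.

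A \emph{position} is a pair $p=(h,j)$ with $1\le j\le|\omega_h|$. Its \emph{owner} $o(p)$ is the $j$-th letter of $\omega_h$. The map $\mathit{next}$ advances $j$ cyclically within $\omega_h$. The map $\mathit{switch}$ advances $h$ cyclically if $j=1$, and does nothing if $j>1$.

\smallskip
\emph{The algorithms.} Write $A_0,\dots,A_k$ for $P,Q_1,\dots,Q_k$. Of the two cached blocks, we call the one accessed last \emph{recent} and the other \emph{old}. A control state records which line holds the recent block, a position $p$, a \emph{role} $\rho\in\{0,\dots,k\}$, and a mode. Algorithm $A_i$ starts with role $i$ and position $(1,1)$. It loads the first two distinct blocks of the trace into its two lines and then enters mode \textsf{joined}. From then on, a hit on the recent block changes nothing, and the other accesses are handled as follows.
\begin{center}
\begin{tabular}{llll}
\toprule
mode & access & block evicted & control update\\
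\midrule
\textsf{joined} & hit on old & none & $p:=\mathit{switch}(p)$\\
\textsf{joined} & miss & recent if $\rho=o(p)$, else old & enter \textsf{split}\\
\textsf{split} & hit on old & none & $p:=\mathit{next}(p)$; enter \textsf{joined}\\
\textsf{split} & miss & old & $\rho:=o(p)$; $p:=\mathit{next}(p)$; enter \textsf{joined}\\
\bottomrule
\end{tabular}
\end{center}
These algorithms have finite control and are address-oblivious.

\smallskip
\emph{Rounds.} We claim that all algorithms always agree on the mode, the position, and the recent block, and that in mode \textsf{joined} they also agree on the old block. This is true when the mode is first entered, and hits in that mode preserve it.

A \emph{round} starts with a miss on some block $b$ in mode \textsf{joined}. Let $p$ be the position and $(y,x)$ the common pair of recent and old block before this miss. Afterwards, the algorithms with role $o(p)$ hold $(b,x)$ and all others hold $(b,y)$. Further accesses to $b$ change nothing. The first access to a block $c\ne b$ ends the round. Whether it hits or misses, it leaves every algorithm in mode \textsf{joined}, at position $\mathit{next}(p)$, and holding $(c,b)$. This proves the claim.

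A round can end in two ways.
\begin{itemize}
\item If $c=y$, we call the round \emph{regular}. Exactly the algorithms with role $o(p)$ miss on $c$, and no role changes.
\item If $c\ne y$, every algorithm with a role other than $o(p)$ misses on $c$ and adopts the role $o(p)$. The remaining algorithms keep that role, whether they hit or miss. All algorithms now agree on role, mode, position, recent block, and old block. They therefore hit and miss together for the rest of the trace.
\end{itemize}

\emph{The miss vectors.} Until the first irregular round ends, each $A_i$ has role $i$. Each regular round in this period contributes $\one+\unit_{o(p)}$ to the miss vector. Since $\mathit{switch}$ acts only at the start of a word, the owners of these rounds spell a concatenation of words $\omega_h$, followed by a proper prefix of one. A complete word $\omega_h$ contributes
\[
a^h=w^h+|\omega_h|\,\one\in V .
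\]
The prefix contributes one of finitely many vectors, and so does the access that ends the first irregular round. Every other access contributes $\mathbf 0$ or $\one$. So $M$ is covered by finitely many translates of $V$.

Conversely, start a trace with two distinct blocks. From any position $(h,1)$, hits on the old block lead to any position $(h',1)$ without misses. Then $|\omega_{h'}|$ regular rounds add $a^{h'}$ and return to $(h',1)$. At the end of the trace, fresh blocks add any multiple of $\one$. Thus $M$ contains the linear set $2\cdot\one+\NN\one+\NN a^1+\dots+\NN a^d$, whose direction is $V$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:spectrum}]
By Proposition~\ref{prop:exponent}, every leak exponent is $\theta(V)$ for some space~$V$. By Propositions~\ref{prop:realize} and~\ref{prop:exponent}, every $\theta(V)$ is the leak exponent of a system of the required kind.

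The spaces $\QQ\one$ and $\QQ^{k+1}$ give the values $0$ and $1$. By Lemma~\ref{lem:cases}(d), the hyperplanes $v_0=(v_1+\dots+v_n)/n$ give $1-1/n$ for $n\le k$. With Theorem~\ref{thm:shapes}, this determines $\Lambda_2$.

Let $k=3$ and $0<\theta(V)<1$. By Lemma~\ref{lem:cases}, $V$ contains a plane $V_w$ and does not contain~$\unit_0$. If $\dim V=3$, then Lemma~\ref{lem:cases}(d) applies and $\theta(V)\in\{\frac12,\frac23\}$. Otherwise $V=V_w$, and by~\eqref{eq:plane} the $w_i$ take two or three distinct values. Two values give $\theta(V)=\frac12$. Three values can be moved to $0,1,\infty$ by a M\"obius transformation, which gives $\theta(V)=1-1/\SD(\{0,1,\infty\};s)$ for some $s\in\QQ\setminus\{0,1\}$. Every such $s$ occurs, by the remark after~\eqref{eq:plane}.

Finally, Tao~\cite[Theorem~1.3(i) and Example~1.2]{Tao25} proved that there are constants $c_2>c_1>0$ such that, for coprime integers $a,b$ with $a/b\notin\{0,1,\infty\}$,
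\[
2-\frac{c_2}{\log(2+|a|+|b|)}\le\SD(\{0,1,\infty\};a/b)\le2-\frac{c_1}{\log(2+|a|+|b|)} .
\]
The corresponding leak exponents are strictly below $\frac12$ and come arbitrarily close to it. Hence $\Lambda_3$ is infinite.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
If $\theta(V)>0$, then $V$ contains a plane $V_w$ by Lemma~\ref{lem:cases}, and $\theta(V)\ge\theta(V_w)$. Each $\theta(V_w)$ is itself positive by Lemma~\ref{lem:cases}(b). By Theorem~\ref{thm:spectrum}, the infimum of $\Lambda_k\setminus\{0\}$ is therefore $\inf_w\theta(V_w)$. This equals $1-1/\SD_k$ by~\eqref{eq:plane} and the remark after it.

If $\SD_\infty>1$, then by Theorem~\ref{thm:shapes} the first statement holds for every $c$ with $0<c<1-1/\SD_\infty$. If $\SD_\infty=1$, then for every $c>0$ some finite-control system has a leak exponent $\theta$ with $0<\theta<c$. Its leak ratio is neither in $O(1)$ nor in $\Omega(l^c)$.
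\end{proof}

\section{Leak Ratios of LRU and FIFO}\label{sec:standard}

In this section we prove Theorem~\ref{thm:standard}. A \emph{gadget} is an access pattern that is run on fresh blocks each time it is used. LRU and FIFO both evict blocks left over from earlier accesses before they evict any block of the current gadget. The misses on a gadget are thus independent of what precedes it. It follows that the miss vectors of finitely many gadgets, together with $\one$, are the periods of a linear set in $M$.

\begin{proof}[Proof of Theorem~\ref{thm:standard}]
(a) For $n\geq 2$, consider the gadgets $g_n=a\,b_1\cdots b_{n-1}\,a$ and $g'_n=g_n\,c\,a$. Let $V$ be spanned by $\one$ and their miss vectors for $2\le n\le n_P+1$.

The last access of $g_n$ hits in exactly the algorithms of capacity at least $n$, and its other accesses always miss. So $V$ contains the indicator vector $\chi_n$ of these algorithms. It also contains $\chi_1=\one$. In $g'_n$, the access to $c$ always misses, and the last access misses in exactly $\LRU_1$ and $\FIFO_n$. Hence
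\[
\mu(g'_n)-\mu(g_n)=\one+(\chi_1-\chi_2)+\varphi_n,
\]
where $\varphi_n$ is the indicator vector of $\FIFO_n$ (zero if that algorithm is absent). So $\varphi_n\in V$. The indicator vector of $\LRU_n$ is $\chi_n-\chi_{n+1}-\varphi_n$, with $\varphi_1=\mathbf 0$. Taking $n=n_P$ shows that $\unit_0\in V$, and Lemmas~\ref{lem:cases}(c) and~\ref{lem:lower} give $\ratio(l)\in\Omega(l)$.

\smallskip
(b) Let $x(t)=H_\emptyset(t)$. Let $y_j(t)$ be the number of misses of $\FIFO_2$ minus that of $\LRU_2$ on the accesses of $t$ to cache set $j$. The cache sets work independently, so
\begin{equation}\label{eq:hybrid}
H_J(t)=x(t)+\sum_{j\in J}y_j(t).
\end{equation}
A fresh block adds $1$ to $x$ and changes no $y_j$. The gadget $abaca$ causes three misses under $\LRU_2$ and four under $\FIFO_2$. Run in cache set $j$, it adds $3$ to $x$ and $1$ to $y_j$.

By~\eqref{eq:hybrid}, the set $M$ of the given system lies in the hyperplane
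\[
H_{\{1,\dots,m\}}=H_{\{1\}}+\dots+H_{\{m\}}-(m-1)H_\emptyset ,
\]
which has dimension $m+1$. The vector $\one$ and the miss vectors of the $m$ gadgets are linearly independent, so they span this hyperplane, and it describes the system. All $m+1$ coefficients on the right are nonzero. The claim follows from Lemma~\ref{lem:cases}(d), Lemma~\ref{lem:lower}, and Proposition~\ref{prop:exponent}.

\smallskip
(c) We may assume that $s=0$ and $R\subseteq\{1,\dots,n\}$ for some $n$. To achieve this, send $s$ to $\infty$, translate until $R$ is positive, and apply $z\mapsto\lambda/z$ for a suitable positive integer $\lambda$. Use cache sets $0,\dots,n+1$, and let
\[
P=H_{\{0\}},\qquad Q_r=H_{\{0,1,\dots,r\}},\qquad \cC=\{H_\emptyset\}\cup\{H_{\{j,n+1\}}:1\le j\le n\}.
\]
By~\eqref{eq:hybrid}, a program $T$ is constant-time on every member of $\cC$ exactly if $x$ and all $y_j+y_{n+1}$ with $1\le j\le n$ are constant on $T$. In that case $P(T)$ and $Q_r(T)$ are translates of $\pi_0(G_T)$ and $\pi_r(G_T)$, where
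\[
G_T=\{(y_0(t),-y_{n+1}(t)):t\in T\}.
\]
So the inequality holds with $\alpha=\SD(R;0)$.

Conversely, let $G\subseteq\QQ^2$ be finite and nonempty. Dilation and translation preserve the sizes of its projections, so assume that $G\subseteq\{1,\dots,N\}^2$. For each $(X,Y)\in G$, form a trace with $X$ gadgets $abaca$ in cache set $0$, with $Y$ in each of the cache sets $1,\dots,n$, and with $N-Y$ in cache set $n+1$. Append fresh blocks until all these traces have the same value of $x$, and pad them to equal length. The resulting program $T$ is constant-time on every member of $\cC$, and $G_T$ is a translate of $G$. So no smaller $\alpha$ works.
\end{proof}

\section{Related Work}\label{sec:related}

The closest work is that of Ca\~nones, K\"opf, and Reineke~\cite{CKR19}, to whom the model and the leak ratio of a pair are due. The case $k=1$ of Theorems~\ref{thm:bounded} and~\ref{thm:shapes} is theirs. They prove the dichotomy for address-oblivious algorithms and remark that finitely many classes of addresses suffice; Lemma~\ref{lem:semilinear} uses the fact that finite control already provides such classes. We also borrow their use of fresh blocks and padding. Their analysis reduces the leak ratio to the miss counts on one or two traces. With several references the additive structure of large sets of traces matters, and this is the source of the new shapes. We are not aware of earlier work on leak ratios relative to a family.

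Comparing paging algorithms on all inputs goes back to Sleator and Tarjan~\cite{ST85}. Reineke and Grund~\cite{RG08} compute the relative competitiveness of two policies from a finite quotient of their joint states. CacheAudit~\cite{DKMR15} bounds the leakage of a given program on a given cache, which is the kind of input that~\eqref{eq:transfer} needs. Adversaries who probe the cache state are treated in~\cite{CKR17}, and our results do not cover them.

Sum-difference inequalities were introduced into the study of Kakeya sets by Bourgain~\cite{Bou99} and developed by Katz and Tao~\cite{KT99,KT02}. Green and Ruzsa~\cite{GR19} give several equivalent forms of the arithmetic Kakeya conjecture. The rounding in Lemma~\ref{lem:compress} and the tensor powers in Lemma~\ref{lem:lower} follow their arguments for arithmetic progressions. A saving of $1/k$ in that setting, analogous to those in Lemmas~\ref{lem:drift} and~\ref{lem:cases}(b), is due to Ruzsa; see the remark after Conjecture~5 in~\cite{GR19}. Pohoata and Zakharov~\cite{PZ24} study a higher-dimensional variant of the conjecture. We prove no new estimate for sum-difference exponents. The numerical bounds that we quote come from~\cite{KT02,Shi26,Far26}, and the infinitude of $\Lambda_3$ relies on~\cite{Tao25}.

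Within computer science, the same circle of problems has appeared in the analysis of randomness mergers~\cite{DS07} and of linear hashing~\cite{BCKKW26}.

\section{Conclusions}\label{sec:conclusion}

We have characterized how timing-leakage bounds for a family of deterministic caches transfer to a further cache. A transfer with constant loss is possible only if that cache shadows some member of the family on every trace. Under finite control, partial transfers come from linear relations among miss counts, and every rational system of such relations that is compatible with simultaneous misses can be realized with two cache lines. One reference allows two shapes of the leak ratio, two allow three, and three allow infinitely many. Whether the polynomial gap above constant ratios closes as the family grows is the arithmetic Kakeya conjecture.

\end{document}
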